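# Lot-Sizing with Production Time Windows beyond Wagner-Whitin Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single item lot-sizing over $n$ periods with constant capacity and client-specific production time windows. Wolsey gave a tight extended formulation of size $O(n^2)$ for Wagner-Whitin costs, meaning that the unit costs, storage included, are nonincreasing. We obtain the same size for all unimodal unit costs. We obtain size $O(n^{2m+4})$ whenever the periods with unit cost below any given level form at most $m$ intervals. The windows and set-up costs are arbitrary. The linear growth of the exponent is necessary: for large $m$, and $n$ at least a fixed power of $m$, the polyhedra that we describe can require $n^{\Omega(m)}$ inequalities. With unrestricted costs the problem is NP-hard.

We also give polynomial size formulations of the full convex hull when the number of pairwise disjoint, strictly included windows is bounded, and when the problem is uncapacitated. In the latter case the size is $O(n^3)$, and there is an $O(n^3)$ dynamic programming algorithm.

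**Keywords:** production time windows, lot-sizing, speculative costs, extended formulations

## 1 Introduction

In the lot-sizing problem with production time windows, introduced by Brahimi, Dauzère-Pérès et al. [3, 7], order $k$ asks for a quantity $D^k$ to be produced during the interval $[b^k,e^k]\subseteq N=[1,n]$. An order may be split between periods. A set-up in period $t$ costs $q_t$ and allows up to $C$ units to be produced. Linear storage costs can be absorbed into the unit production costs $p_t$ [19, Observation 2], and we suppose that this has been done. The problem is denoted $LS-CC-TWP$, or $LS-U-TWP$ if there is no capacity limit. The costs are *Wagner-Whitin* if $p_1\ge\dots\ge p_n$, and *unimodal* if $p_1\ge\dots\ge p_r\le\dots\le p_n$ for some $r$.

For constant capacity and Wagner-Whitin costs, Wolsey [19, Theorem 9] gave an extended formulation with $O(n^2)$ variables and $O(n^2)$ constraints, written $O(n^2)\times O(n^2)$. It is *tight*, in that its linear programming relaxation solves the problem. He also handled unimodal costs without capacities, and general costs when no window is strictly included in another. Hwang et al. [13] later gave a dynamic programming (DP) algorithm for constant capacity, again under non-speculative costs.

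The complexity of $LS-U-TWP$, left open in [19], was settled by Hwang [12]. His algorithms take time $O(n^4)$ for the costs above and $O(n^5)$ for concave production costs. See [4] for a survey. We know of no earlier polynomial algorithm, compact tight formulation or hardness result when constant capacity, arbitrary windows and speculative costs are all present.

We measure the departure from Wagner-Whitin costs by the *valley number* $v(p)$. This is the largest number of maximal intervals in a set of the form $\{t:p_t\le\theta\}$. A related count of valleys is used in scheduling with time-of-use tariffs [5]. Unimodal costs are exactly those with $v(p)=1$. To each ranking $\pi$ of the periods by unit cost we associate a relaxation $X^\pi$ that solves the problem for all costs ranked in this way. For the Wagner-Whitin ranking it is the set studied by Wolsey.

We prove the following.

- i) For unimodal costs, $\mathrm{conv}(X^\pi)$ has an $O(n^2)\times O(n^2)$ extended formulation (Theorem 7). So Wolsey's theorem holds for a larger class of costs with the same order of size.
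- ii) For valley number at most $m$, it has an $O(n^{2m+3})\times O(n^{2m+4})$ extended formulation. Hence $LS-CC-TWP$ is polynomially solvable for each fixed $m$ (Theorem 9).
- iii) The full convex hull has an $O(n^{2m+4})\times O(n^{2m+5})$ formulation if there are no $m$ pairwise disjoint windows each strictly included in another window (Theorem 10). For $LS-U-TWP$ with arbitrary windows it has a formulation of size $O(n^3)$, and there is an $O(n^3)$ DP algorithm, also for concave production costs (Theorem 11).
- iv) $LS-CC-TWP$ is NP-hard (Theorem 13). For large $m$, and $n$ at least a fixed power of $m$, the exponent in ii) is optimal up to a constant factor (Theorem 16). A class of rankings closed under deletion of periods has polynomial size formulations if and only if its valley number is bounded (Corollary 17).

Section 2 develops a decomposition of the feasible set. Section 3 proves i) and ii), Section 4 proves iii), and Section 5 contains the lower bounds. Section 6 lists some remaining questions.

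## 2 Useful Results

All data are rational, and we assume that the instance is feasible. Orders with equal windows are merged, so there are $O(n^2)$ orders. We write $x(S)=\sum_{t\in S}x_t$, and $\mathbf 1_t$ for a unit vector. The *components* of $S\subseteq N$ are its maximal intervals. Sections 2.1 and 2.2 specialize standard facts on flows and polymatroids [8].

### 2.1 Feasibility and Tight Sets

The max flow/min cut theorem gives the following; compare [19, Proposition 1].

**Proposition 1** *Consider orders whose windows are nonempty intervals of a finite linearly ordered set $F$, and let $c\in\mathbb R^F_+$. The orders can be produced within their windows, using at most $c_t$ in each $t\in F$, if and only if for every interval $J$ of $F$ the orders with window in $J$ have total quantity at most $c(J)$.*

For $S\subseteq N$, let $D(S)$ be the total quantity of the orders with $[b^k,e^k]\subseteq S$. For an interval $I$, let $X(I)$ be the set of $(x,y)\in\mathbb R^I\times\{0,1\}^I$ with

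$$x(I)=D(I),\qquad x(J)\ge D(J)\ \text{ for all intervals }J\subseteq I,\qquad 0\le x\le Cy. \tag{1}$$

With $X=X(N)$, problem $LS-CC-TWP$ is $\min\{px+qy:(x,y)\in X\}$. We call $y$ *feasible* if $(x,y)\in X$ for some $x$. Given a point of $X(I)$, a set $S\subseteq I$ is *tight* if $x(S)=D(S)$.

The function $D$ is additive over components. It also satisfies $D(S)+D(T)\le D(S\cup T)+D(S\cap T)$, as one checks order by order. These two facts give:

**Observation 1** *For $(x,y)\in X(I)$, one has $x(S)\ge D(S)$ for all $S\subseteq I$. Unions, intersections and components of tight sets are tight. If $x_t=0$, then $\{t\}$ is tight.*

In particular, for each $f\in I$ there is a largest tight subset of $I\setminus\{f\}$. We denote it by $T_f$.

**Proposition 2** *Let $\emptyset\ne F\subseteq I$, $T=I\setminus F$ and $D_T(S)=D(S\cup T)-D(T)$. A point $(x,y)$ lies in $X(I)$ and has $T$ tight if and only if its restriction to each component $J$ of $T$ lies in $X(J)$, and its restriction to $F$ satisfies*

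$$x(F)=D_T(F),\quad x(S)\ge D_T(S)\ \text{ for all }S=F\cap[t,l],\quad 0\le x\le Cy,\quad y\in\{0,1\}^F. \tag{2}$$

**Proof:** Necessity follows from Observation 1, as $x(S)=x(S\cup T)-D(T)$.

For sufficiency, produce the orders with window in $T$ inside the components of $T$. Intersect the other windows contained in $I$ with $F$. They become nonempty intervals of the ordered set $F$, and those lying in $S$ have total quantity $D_T(S)$. By Proposition 1 these orders can be produced in $F$, and they use exactly the amounts $x_t$. $\square$

### 2.2 Rankings and Greedy Solutions

**Definition 1** *A ranking is an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $N$. We write $f\prec t$ if $f$ comes before $t$ in $\pi$, and set $L_j=\{\pi_1,\dots,\pi_j\}$. The vector $p$ follows $\pi$ if $p_{\pi_1}\le\dots\le p_{\pi_n}$. A point $(x,y)\in X(I)$ is $\pi$-greedy if there are no $f\prec t$ in $I$ and $\varepsilon>0$ with $(x+\varepsilon(\mathbf 1_f-\mathbf 1_t),y)\in X(I)$.*

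**Observation 2**

*i) Every feasible $y$ extends to a $\pi$-greedy point of $X$.*

*ii) Every vertex of $\mathrm{conv}(X)$ is greedy for some ranking.*

*iii) The restriction of a $\pi$-greedy point to a tight interval $J$ is $\pi$-greedy in $X(J)$.*

*iv) If $(x,y)\in X(I)$ is $\pi$-greedy and $x_f<Cy_f$, then $T_f$ contains every $t\in I$ with $t\succ f$.*

**Proof:** For i), maximize $(x_{\pi_1},\dots,x_{\pi_n})$ lexicographically. For ii), the vertex is the unique minimizer of some $px+qy$; take a ranking that $p$ follows. Part iii) follows from Proposition 2.

For iv), suppose that $t\succ f$ and $t\notin T_f$. Then $x_t>0$, and every tight set containing $t$ contains $f$. So a small amount can be moved from $t$ to $f$, a contradiction. $\square$

**Proposition 3** *Let $(x,y)\in X$ be $\pi$-greedy. For every $j$, the vector $x$ minimizes $x'(N\setminus L_j)$ over all $x'$ with $(x',y)\in X$. The minimum is*

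$$\phi_j(y)=\max\{D(S)-Cy(S\cap L_j):\ N\setminus L_j\subseteq S\subseteq N\}.$$

**Proof:** For any such $x'$ and $S$,

$$x'(N\setminus L_j)=x'(S)-x'(S\cap L_j)\ge D(S)-Cy(S\cap L_j).$$

Now let $S$ be the intersection of the sets $T_f$ over all $f\in L_j$ with $x_f<Cy_f$, with $S=N$ if there is no such $f$. This set is tight, it contains $N\setminus L_j$ by Observation 2 iv), and $x_t=Cy_t$ on $S\cap L_j$. So equality holds for $x$ and $S$. $\square$

### 2.3 Blocks and an Extended Formulation

In classical lot-sizing, an extreme solution splits into regeneration intervals, each with at most one fractional batch [9]. With nested windows we need pieces that may have holes.

**Definition 2** *A block on an interval $I$ is a triple $B=(I,F,f)$ with $f\in F\subseteq I$. Its children are the components of $I\setminus F$. A point of $X(I)$ fits $B$ if $I\setminus F$ is tight and $x_t\in\{0,C\}$ for all $t\in F\setminus\{f\}$.*

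We describe a block by rounding, as Pochet and Wolsey [17] do for a regeneration interval. Let $T=I\setminus F$, and write $D_T(F)=C\eta+\rho$ with $\eta$ integer and $0\le\rho<C$. Let $R_B$ be the polytope of $(x,y,z)\in(\mathbb R^F)^3$ given by

$$x=Cz+\rho\mathbf 1_f,\qquad z(F)=\eta,\qquad 0\le z\le y\le 1, \tag{3}$$

$$z(S)\ge\left\lceil \frac{D_T(S)-\rho\,|S\cap\{f\}|}{C}\right\rceil\quad\text{for all }S=F\cap[t,l], \tag{4}$$

$$z_f=0\ \text{ and }\ y_f=1\quad\text{if }\rho>0. \tag{5}$$

**Proposition 4** *The projection of $R_B$ onto $(x,y)$ is the convex hull of the solutions of (2) with $x_t\in\{0,C\}$ for $t\ne f$.*

**Proof:** In such a solution, $x_f-\rho$ is a multiple of $C$. Thus $x_f=\rho$ if $\rho>0$, and $x_f\in\{0,C\}$ otherwise. Hence these solutions correspond exactly to the points of $R_B$ with $(y,z)$ integer.

The constraints on $z$ alone have consecutive ones in each row. Apart from bounds, each $y_t$ occurs only in $z_t\le y_t$. So the system in $(y,z)$ is totally unimodular, and its right-hand side is integer. $\square$

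We now join blocks by a hypergraph flow. This technique is due to Martin, Rardin and Campbell [16]; see also Balas [1] and Kaibel and Loos [14]. Let $\mathcal B$ be a family of blocks, and let $\mathcal B(I)$ consist of its blocks on $I$. Let $Q(\mathcal B)$ be the projection onto $(x,y)$ of

$$\sum_{B\in\mathcal B(N)}\lambda_B=1, \tag{6}$$

$$\sum_{B\in\mathcal B(I)}\lambda_B=\sum_{B:\ I\text{ is a child of }B}\lambda_B\quad\text{for all intervals }I\ne N,\qquad\lambda\ge0, \tag{7}$$

$$(x^B,y^B,z^B)\in\lambda_BR_B\ \text{ for }B\in\mathcal B,\qquad (x,y)=\sum_{B}(x^B,y^B). \tag{8}$$

Here $\lambda_BR_B$ stands for (3)-(5) with all constant terms multiplied by $\lambda_B$, and vectors on $F$ are extended by zeros. Each block contributes $O(n)$ variables and $O(n^2)$ constraints.

**Theorem 5** *i) $Q(\mathcal B)\subseteq\mathrm{conv}(X)$.*

*ii) Suppose that, for every interval $I$, each $\pi$-greedy point of $X(I)$ fits a block of $\mathcal B(I)$. Then $Q(\mathcal B)$ contains all $\pi$-greedy points of $X$.*

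**Proof:** A *tree* is obtained by choosing a block on $N$, then a block on each of its children, and so on. The sets $F$ of a tree partition $N$, and no interval occurs twice. So the incidence vector $\chi^{\mathcal T}$ of a tree $\mathcal T$ satisfies (6)-(7).

i) Let $\lambda\ne0$ satisfy (7). A longest interval carrying a block of positive weight must be $N$. By (7), each child of a positive block also carries a positive block. So the support of $\lambda$ contains a tree. Subtract the largest multiple of its incidence vector that leaves $\lambda$ nonnegative, and repeat. In this way every solution of (6)-(7) is written as a convex combination $\sum_{\mathcal T}\mu_{\mathcal T}\chi^{\mathcal T}$ with positive weights.

As $\lambda_B=0$ forces $x^B=y^B=0$, we get

$$(x,y)=\sum_{\mathcal T}\mu_{\mathcal T}\sum_{B\in\mathcal T}(x^B,y^B)/\lambda_B .$$

Each inner sum lies in the product, over $B\in\mathcal T$, of the convex hulls in Proposition 4. This is the convex hull of the product of the underlying sets. That product lies in $X$, by repeated use of Proposition 2.

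ii) Choose a block on $N$ that the point fits. Its restrictions to the children are greedy by Observation 2 iii), so we can continue and obtain a tree $\mathcal T$. Take $\lambda=\chi^{\mathcal T}$ and apply Propositions 2 and 4. $\square$

## 3 Constant Capacity and Speculative Costs

### 3.1 MIP Formulations

If $p$ follows $\pi$, then $h_j=p_{\pi_{j+1}}-p_{\pi_j}\ge0$, and on $X$ we have

$$px=p_{\pi_1}D(N)+\sum_{j=1}^{n-1}h_j\,x(N\setminus L_j).$$

This leads to the relaxation

$$X^\pi=\{(\sigma,y)\in\mathbb R^{n-1}\times\{0,1\}^n:\ \text{there is }x\text{ with }(x,y)\in X\text{ and }\sigma_j\ge x(N\setminus L_j)\text{ for all }j\}.$$

**Observation 3** *i) By Proposition 3, $(\sigma,y)\in X^\pi$ if and only if $y$ is feasible and $\sigma_j\ge\phi_j(y)$ for all $j$.*

*ii) For every $p$ following $\pi$ and every $q$, the optimal value of $LS-CC-TWP$ is*

$$p_{\pi_1}D(N)+\min\{h\sigma+qy:(\sigma,y)\in\mathrm{conv}(X^\pi)\}.$$

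*An optimal vertex gives an optimal $y$, and its greedy extension gives $x$.*

For $\pi=(n,\dots,1)$, the quantity $x(N\setminus L_j)-D([1,n-j])$ is the stock at the end of period $n-j$. Up to a translation, $X^\pi$ is then the set $X^*$ of [19, Theorem 9] with zero initial and final stock. As in that case, a formulation of $\mathrm{conv}(X^\pi)$ is valid for every point of $X$ on setting $\sigma_j=x(N\setminus L_j)$. It can therefore be added to multi-item models.

Let $v(\pi)$ be the largest number of components of a set $L_j$.

**Observation 4** *$v(p)$ is the minimum of $v(\pi)$ over the rankings that $p$ follows. A minimizing ranking can be found in polynomial time.*

**Proof:** Each nonempty set $\{t:p_t\le\theta\}$ is some $L_j$, so $v(p)\le v(\pi)$.

Conversely, pass from one such set $L'$, possibly empty, to the next one $L$ as follows. First add periods of $L$ adjacent to the current set for as long as possible. This creates no new component. Then add the remaining components of $L$ one at a time, each from left to right. The number of components never exceeds $v(p)$. $\square$

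For example, suppose that it never pays to produce $w$ or more periods early, so that $p_u\le p_t$ whenever $u\ge t+w$. If $t$ is the earliest period in $\{u:p_u\le\theta\}$, then every component of this set starts in $[t,t+w]$. Hence $v(p)\le1+\lfloor w/2\rfloor$, although $p$ may have $\Omega(n)$ local minima.

### 3.2 Constant Capacity and Unimodal Costs

Suppose that $v(\pi)=1$, so that $L_j=[a_j+1,b_j]$ for each $j$. Scale quantities so that $C=1$. For $l=0,\dots,n$ put

$$Y_l=y([1,l]),\qquad\alpha_l=D(N)-D([1,l]),\qquad\beta_l=D([l+1,n]).$$

By Proposition 1, the feasible $y$ correspond to the integer solutions of

$$Y_0=0,\qquad 0\le Y_t-Y_{t-1}\le1,\qquad Y_l-Y_{t-1}\ge\lceil D([t,l])\rceil\quad\text{for }1\le t\le l\le n. \tag{9}$$

**Proposition 6** *Let $y$ be feasible and $L_j=[a+1,b]$. Set $u^*=\min_{a\le l\le b}(Y_l+\alpha_l)$ and $w^*=\max_{a\le l\le b}(Y_l+\beta_l)$. Then*

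$$\phi_j(y)=D(N)-Y_b+Y_a+\max\{0,\,w^*-u^*\}.$$

**Proof:** In the definition of $\phi_j$, the set $S=N$ has value $D(N)-Y_b+Y_a$.

If $S\ne N$, let $l+1$ and $l'$ be the earliest and latest periods outside $S$, so that $a\le l<l'\le b$. A component $J$ of $S$ between them lies in $L_j$. It contributes $D(J)-y(J)\le0$ and can be deleted. The remaining set $[1,l]\cup[l'+1,n]$ has value

$$D(N)-Y_b+Y_a+(Y_{l'}+\beta_{l'})-(Y_l+\alpha_l).$$

It remains to show that admitting pairs with $l'\le l$ does not raise the maximum. For such a pair, supermodularity of $D$ and feasibility of $y$ give

$$
\begin{aligned}
(Y_{l'}+\beta_{l'})-(Y_l+\alpha_l)&=D([1,l])+D([l'+1,n])-D(N)-y([l'+1,l])\\
&\le D([l'+1,l])-y([l'+1,l])\le0.\qquad\square
\end{aligned}
$$

Thus $\sigma_j\ge\phi_j(y)$ if and only if there are numbers $u\le w$ with

$$u\le Y_l+\alpha_l\ \text{ and }\ w\ge Y_l+\beta_l\ \text{ for }a_j\le l\le b_j,\qquad\sigma_j\ge D(N)-Y_{b_j}+Y_{a_j}+w-u. \tag{10}$$

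All but the last of these are difference constraints, so we can use the discretization of Conforti et al. [6]. Let $0=g_0<\dots<g_r<1$ list $0$ and the fractional parts of all the $\alpha_l$ and $\beta_l$, and put $g_{r+1}=1$. Then $r\le2n+2$. In (10) we may take $u=u^*$ and $w=\max\{u^*,w^*\}$. So $u$ and $w$ can be restricted to the grid $G=\mathbb Z+\{g_0,\dots,g_r\}$.

The map $u\mapsto(u_i)_{i=0}^r$ with $u_i=\lceil u-g_i\rceil$ is a bijection from $G$ to the integer vectors with $u_0\ge\dots\ge u_r\ge u_0-1$. Its inverse is $u=\sum_i(g_{i+1}-g_i)u_i$. Define $i(l),k(l)\in[0,r]$ by

$$\alpha_l=\lfloor\alpha_l\rfloor+g_{i(l)},\qquad\beta_l=\lceil\beta_l\rceil-1+g_{k(l)+1}.$$

For $u,w\in G$ and $Y_l$ integer:

- $u\le w$ if and only if $u_i\le w_i$ for all $i$;
- $u\le Y_l+\alpha_l$ if and only if $u_{i(l)}\le Y_l+\lfloor\alpha_l\rfloor$;
- $w\ge Y_l+\beta_l$ if and only if $w$ exceeds the preceding grid point $Y_l+\lceil\beta_l\rceil-1+g_{k(l)}$, that is, $w_{k(l)}\ge Y_l+\lceil\beta_l\rceil$.

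For $j=1,\dots,n-1$ we therefore impose

$$u^j_0\ge\dots\ge u^j_r\ge u^j_0-1,\qquad w^j_0\ge\dots\ge w^j_r\ge w^j_0-1,\qquad u^j_i\le w^j_i\ \text{ for all }i, \tag{11}$$

$$u^j_{i(l)}\le Y_l+\lfloor\alpha_l\rfloor,\qquad w^j_{k(l)}\ge Y_l+\lceil\beta_l\rceil\qquad\text{for }a_j\le l\le b_j, \tag{12}$$

$$\sigma_j\ge D(N)-Y_{b_j}+Y_{a_j}+\sum_{i=0}^r(g_{i+1}-g_i)(w^j_i-u^j_i). \tag{13}$$

**Theorem 7** *If $v(\pi)=1$, then (9) and (11)-(13), with $y_t=Y_t-Y_{t-1}$, form an $O(n^2)\times O(n^2)$ extended formulation of $\mathrm{conv}(X^\pi)$. Hence $LS-CC-TWP$ with unimodal $p$ and arbitrary $q$ is solved by a linear program of this size.*

**Proof:** We have shown that the solutions with $(Y,u,w)$ integer project onto $X^\pi$. The system (9), (11), (12) consists of difference constraints with integer right-hand sides, so its solution set is the convex hull of its integer solutions. Constraints (13) only bound each $\sigma_j$ from below by an affine function of $(Y,u,w)$. So the whole system describes the convex hull of its solutions with $(Y,u,w)$ integer.

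System (9) has $O(n^2)$ constraints, and each $j$ adds $O(n)$ variables and constraints. The last claim follows from Observations 3 and 4. $\square$

After elimination of $\sigma$, this linear program is the dual of a minimum cost flow problem.

### 3.3 Constant Capacity and Costs with $m$ Valleys

The key point is that the holes of a block can be charged to the gaps between valleys.

**Proposition 8** *Let $v(\pi)\le m$. Every $\pi$-greedy point of $X(I)$ fits a block $(I,F,f)$ in which $F$ has at most $m$ components and $f$ is the $\prec$-last period of $F$.*

**Proof:** If $x=Cy$, take $F=I$. Otherwise let $f$ be the $\prec$-first period of $I$ with $x_f<Cy_f$, and put $L=\{t\in I:t\preceq f\}$. This is the intersection of $I$ with some $L_j$, so it has at most $m$ components. By Observation 2 iv), $I\setminus L\subseteq T_f$.

Let $T$ be the union of those components of $T_f$ that meet $I\setminus L$, and let $F=I\setminus T$. Then $T$ is tight and $f\in F\subseteq L$. So $f$ is the $\prec$-last period of $F$, and every other $t\in F$ has $x_t=Cy_t\in\{0,C\}$.

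Between any two components of $F$ lies a component of $T$, and hence a period outside $L$. So different components of $F$ lie in different components of $L$. $\square$

Let $\mathcal B^\pi_m$ be the family of all blocks of this form. There are at most $n^2$ choices for $I$ and $n^{2m}$ for $F$, and $F$ determines $f$.

**Theorem 9** *Let $v(\pi)\le m$.*

*i) An $O(n^{2m+3})\times O(n^{2m+4})$ extended formulation is given by*

$$\mathrm{conv}(X^\pi)=\{(\sigma,y):\ \text{there is }x\text{ with }(x,y)\in Q(\mathcal B^\pi_m)\text{ and }\sigma_j\ge x(N\setminus L_j)\text{ for all }j\}.$$

*ii) For fixed $m$, the instances of $LS-CC-TWP$ with $v(p)\le m$ are solvable in polynomial time.*

**Proof:** The right-hand side is contained in $\mathrm{conv}(X^\pi)$ by Theorem 5 i). Conversely, let $(\sigma,y)\in X^\pi$, and extend $y$ to a $\pi$-greedy point $(x,y)$. Proposition 3 gives $\sigma_j\ge x(N\setminus L_j)$ for all $j$. Proposition 8 and Theorem 5 ii) give $(x,y)\in Q(\mathcal B^\pi_m)$. As the right-hand side is convex, i) follows. Part ii) follows from Observations 3 and 4. $\square$

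## 4 General Costs

By Observation 2 ii), $Q(\mathcal B)=\mathrm{conv}(X)$ whenever $\mathcal B$ satisfies the hypothesis of Theorem 5 ii) for all rankings. We give two cases in which a small family does so.

### 4.1 Constant Capacity and Few Included Windows

**Definition 3** *The window $[b^\kappa,e^\kappa]$ is strictly included if $b^k<b^\kappa\le e^\kappa<e^k$ for some order $k$.*

**Theorem 10** *If there are no $m$ pairwise disjoint strictly included windows, then $\mathrm{conv}(X)$ has an $O(n^{2m+4})\times O(n^{2m+5})$ extended formulation.*

**Proof:** Let $\mathcal B$ consist of the at most $n^{2m+3}$ blocks in which $F$ has at most $m$ components. Let $(x,y)\in X(I)$ be greedy for some ranking. If $x=Cy$, take $F=I$. Otherwise choose $f$ as in Proposition 8 and put $T=T_f$. Every $t\in I\setminus T$ other than $f$ satisfies $t\prec f$, so $x_t\in\{0,C\}$.

Let $J=[a,b]$ be a component of $T$ containing neither end of $I$. We claim that some window contains both $a-1$ and $b+1$. Let $U$ and $U'$ be the parts of $I\setminus T$ on the two sides of $J$, with $f\in U'$. Both are nonempty. If the claim fails, no window meets both of them, so

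$$D(T\cup U)+D(T\cup U')=D(I)+D(T)=x(T\cup U)+x(T\cup U').$$

Then $T\cup U$ is tight, contradicting the maximality of $T_f$.

By the claim, each such $J$ with $D(J)>0$ contains a strictly included window. So there are at most $m-1$ of them. Now remove from $T$ all components with $D(J)=0$, on which $x$ vanishes. The complement $F$ in $I$ of what remains has at most $m$ components, and the point fits $(I,F,f)$. $\square$

The case $m=1$ is the non-inclusive problem, for which [19] has a smaller formulation.

### 4.2 A Dynamic Programming Algorithm and Formulation for $LS-U-TWP$

Here we may take $C>D(N)$. Consider a greedy point of $X(I)$, and let $f$ be the $\prec$-first period with $y_f=1$. Then $x_f<Cy_f$, so all periods $t\succ f$ lie in $T_f$. The periods $t\prec f$ also lie in $T_f$, because $x_t=0$. Thus the point fits $(I,\{f\},f)$. If $y=0$, it fits every such block.

Use these $O(n^3)$ blocks, with weights $\lambda_{I,f}$, and put $d(I,f)=D(I)-D(I\setminus\{f\})$. In (3)-(5) we have $\eta=0$ and $\rho=d(I,f)$. Each tree uses each period once, so $\sum_I\lambda_{I,t}=1$. Hence (8) reduces to

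$$x_t=\sum_{I\ni t}d(I,t)\lambda_{I,t},\qquad\sum_{I\ni t:\ d(I,t)>0}\lambda_{I,t}\le y_t\le1\qquad\text{for all }t. \tag{14}$$

Let $c_f(d)$ be the cost of producing $d$ units in period $f$. A cheapest tree is found from $H(\emptyset)=0$ and

$$H([t,l])=\min_{t\le f\le l}\big\{c_f(d([t,l],f))+H([t,f-1])+H([f+1,l])\big\}. \tag{15}$$

This recursion has the same form as the classical one for optimal binary search trees.

**Theorem 11** *i) For $LS-U-TWP$, the system (6), (7), (14) is an extended formulation of $\mathrm{conv}(X)$ with $O(n^3)$ nonnegative variables and $O(n^2)$ other constraints.*

*ii) Recursion (15) solves $LS-U-TWP$ in $O(n^3)$ operations. This also holds for concave production costs $c_f$ that can be evaluated in constant time.*

**Proof:** Part i) follows from Theorem 5 and the discussion above. By i), the feasible production vectors form the convex hull of the production vectors of trees. A concave function therefore attains its minimum at one of the latter. The costs $px+qy$ are the special case with $c_f(d)=p_fd+q_f$ for $d>0$ and $c_f(0)=\min\{0,q_f\}$. All values $D([t,l])$ can be tabulated in $O(n^2)$ operations, after which each term of (15) takes constant time. $\square$

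## 5 Lower Bounds for $LS-CC-TWP$

### 5.1 A Family of Instances

Take integers $\tau\ge0$ and $0=a_{i0}\le a_{i1}\le\dots\le a_{ir}$ for $i=1,\dots,m$. The horizon consists of $m$ consecutive groups, and group $i$ has periods $(i,0),(i,1),\dots,(i,r)$ in this order. Period $(i,0)$ has unit cost $1$. The other periods have unit cost $0$ and are called *cheap*. Put $C=1+\tau+\sum_ia_{ir}$.

There are three kinds of orders, and those of quantity zero are omitted:

- for each $i$ and each $j\ge1$, quantity $a_{ij}-a_{i,j-1}$ with window from $(i,0)$ to $(i,j-1)$;
- for each $i$, quantity $1$ with window from $(i,1)$ to $(i,r)$;
- a long order of quantity $\Delta=mC+\tau-\sum_i(a_{ir}+1)\ge0$, whose window covers all the groups.

The total demand is $mC+\tau$. Every feasible $y$ has a cheap set-up in each group. Call $y$ a *selection* if, for each $i$, $y_{i0}=1$ and exactly one cheap period $(i,j_i)$ is set up. Put $A(y)=\sum_{i,j}a_{ij}y_{ij}$.

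**Proposition 12** *Every selection $y$ is feasible, and $\min\{px:(x,y)\in X\}=\max\{A(y),\tau\}$.*

**Proof:** The orders of the first kind with $j\le j_i$ must be produced in $(i,0)$, and they total $a_{ij_i}$. So $px\ge A(y)$. The cheap periods supply at most $mC$, so $px\ge\tau$.

To attain the bound, produce those orders in $(i,0)$ and the other orders of group $i$ in $(i,j_i)$. This respects the capacities, and leaves $\Delta-\tau+A(y)$ units of cheap capacity. If $A(y)\ge\tau$, the long order fits into this capacity. Otherwise produce its last $\tau-A(y)$ units in $(1,0)$, whose load is then at most $\tau\le C$. $\square$

**Theorem 13** *$LS-CC-TWP$ is NP-hard, even if $p=(1,0,0,1,0,0,\dots)$ and all windows but one consist of two periods.*

**Proof:** Given a Subset Sum instance $a_1,\dots,a_m,\tau$, take $r=2$, $a_{i1}=0$ and $a_{i2}=a_i$. Let $q_{i0}=0$, and $q_{ij}=2C-a_{ij}/2$ for $j=1,2$. We may assume that $y_{i0}=1$ for all $i$.

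A solution with more than $m$ cheap set-ups costs at least $2(m+1)C-\sum_ia_i/2>2mC+\tau/2$. Any other feasible $y$ is a selection, and its optimal cost is

$$2mC-A(y)/2+\max\{A(y),\tau\}=2mC+\tau/2+|A(y)-\tau|/2.$$

So the optimal value is $2mC+\tau/2$ if and only if some subset of the $a_i$ sums to $\tau$. $\square$

### 5.2 The Size of Extended Formulations

We use the following form of Yannakakis' theorem [20]. Suppose that a polyhedron has an extended formulation with $s$ inequalities. Then the same is true of any projection $Z$ of any of its faces. Moreover, take affine functions that are nonnegative on $Z$ and evaluate them at points of $Z$. The resulting matrix has nonnegative rank at most $s+1$.

For $\varphi:\{-1,1\}^\ell\to\mathbb R_+$, let $\deg\varphi$ be its degree as a multilinear polynomial. Let $\deg_+\varphi$ be the least $d$ such that $\varphi$ is a sum of nonnegative functions, each depending on at most $d$ coordinates. Expectations are over the uniform distribution.

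**Theorem 14** (Kothari, Meka and Raghavendra [15, Theorem 1.7]) *There are constants $c,c'>0$ and functions $g_b:\{0,1\}^b\times\{0,1\}^b\to\{-1,1\}$ with the following property. If $\varphi:\{-1,1\}^\ell\to\mathbb R_+$ has $\mathbb E\varphi=1$ and $b\ge c'\log_2\ell$, then the matrix*

$$M(\xi,\omega)=\varphi\big(g_b(\xi_1,\omega_1),\dots,g_b(\xi_\ell,\omega_\ell)\big),\qquad \xi,\omega\in(\{0,1\}^b)^\ell,$$

*has nonnegative rank at least $2^{cb(\deg_+(\varphi+1/\ell)-8\deg\varphi)}$.*

We apply this to contradictory parity constraints on an expander. These were used for degree bounds by Grigoriev [11], and for extended formulations by Göös, Jain and Watson [10].

There is a constant $\gamma>0$ such that, for all large even $m$, some cubic graph $(V,E)$ on $m$ vertices satisfies $|\delta(S)|\ge\gamma\min\{|S|,m-|S|\}$ for all $S\subseteq V$ [2]. Here $\delta(S)$ is the set of edges leaving $S$. Let $\ell=|E|=3m/2$. For $z\in\{-1,1\}^E$ put $\psi_i(z)=\pm\prod_{e\ni i}z_e$, with the minus sign at exactly one vertex $i$. Define

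$$\varphi=\frac{1}{m/2-1}\Big(\sum_{i\in V}\frac{1-\psi_i}{2}-1\Big). \tag{16}$$

As $\prod_i\psi_i=-1$, we have $\varphi\ge0$. Also $\mathbb E\varphi=1$ and $\deg\varphi=3$. The next bound is a version of the argument in [11].

**Proposition 15** *For large even $m$, $\deg_+(\varphi+1/\ell)\ge\gamma m/4$.*

**Proof:** Put $\psi_S=\prod_{i\in S}\psi_i=\pm\prod_{e\in\delta(S)}z_e$, and define the linear functional

$$\Lambda(\zeta)=\sum_{|S|<m/4}\mathbb E[\zeta\psi_S].$$

Since $\mathbb E\psi_S=0$ unless $S\in\{\emptyset,V\}$, we have $\Lambda(1)=\Lambda(\psi_i)=1$. Hence

$$\Lambda(\varphi+1/\ell)=-\frac1{m/2-1}+\frac2{3m}<0.$$

Now let $\zeta\ge0$ depend only on a set $E'$ of fewer than $\gamma m/4$ edges. Only sets with $\delta(S)\subseteq E'$ contribute to $\Lambda(\zeta)$. The sets with $|S|<m/4$ and $\delta(S)\subseteq E'$ form a group under symmetric difference. Indeed, the symmetric difference of two of them has fewer than $m/2$ vertices and its cut lies in $E'$, so by expansion it has fewer than $m/4$ vertices.

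For each $z$, the map $S\mapsto\psi_S(z)$ is a character of this group, so its sum over the group is nonnegative. Thus $\Lambda(\zeta)\ge0$, and $\varphi+1/\ell$ is not a sum of such functions. $\square$

**Theorem 16** *There are constants $c_1,c_2,m_0>0$ with the following property. For all $m\ge m_0$ and $n\ge m^{c_2}$, there are an instance with $n$ periods and a ranking with $v(\pi)\le m$ for which every extended formulation of $\mathrm{conv}(X^\pi)$, or of $\mathrm{conv}(X)$, has at least $n^{c_1m}$ inequalities.*

**Proof:** We may assume that $m$ is even. Let $b$ be the largest integer with $m(2^{3b}+1)\le n$, and put $r=2^{3b}$. For $c_2$ and $m_0$ large enough, $b\ge\frac14\log_2n\ge c'\log_2\ell$.

*The instance.* We use Section 5.1 with one group for each vertex $i\in V$, and encode several equations in the digits of one, as in [18]. Number the edges $0,\dots,\ell-1$ and orient them. Identify $\{0,1\}^b$ with the integers in $[0,2^b-1]$. The $r$ cheap periods of group $i$ correspond to the triples $\nu=(\nu_e)_{e\ni i}$ of such integers, sorted by the values

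$$a_{i\nu}=\sum_{e\text{ leaving }i}2^{(b+1)e}\,\nu_e+\sum_{e\text{ entering }i}2^{(b+1)e}\,(2^b-1-\nu_e).$$

Put $\tau=\sum_e2^{(b+1)e}(2^b-1)$. For a selection $y$, no carries occur when $A(y)$ is summed in base $2^{b+1}$. So $A(y)=\tau$ if and only if the two ends of every edge give it the same value. The selections with $A(y)=\tau$ are therefore vectors $y^\xi$ indexed by $\xi\in(\{0,1\}^b)^E$.

To reach exactly $n$ periods, append periods of unit cost $1$ that lie in no window. Nothing is produced in them, and their set-up variables are projected out below.

Let $\pi$ be any ranking with the cheap periods first. If the cheap periods are ranked in time order, and then the others in time order, we have $v(\pi)\le m$.

*A face.* In $\mathrm{conv}(X^\pi)$, set the valid inequalities $y_{i0}\le1$ and $\sum_{j\ge1}y_{ij}\ge1$ to equality. The points of $X^\pi$ on this face are those in which $y$ is a selection. Since $x(N\setminus L_{mr})=px$, Proposition 12 shows that $\sigma_{mr}\ge A(y)$ and $\sigma_{mr}\ge\tau$ are valid on the face.

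Set these two inequalities to equality as well. By Proposition 12 again, the resulting face projects onto

$$Z=\mathrm{conv}\{y^\xi:\xi\in(\{0,1\}^b)^E\}.$$

The same argument applies to $\mathrm{conv}(X)$, with $px$ in place of $\sigma_{mr}$.

*The rank bound.* Fix $\omega$ and put $z_e=g_b(\xi_e,\omega_e)$. Then $\psi_i(z)$ depends only on the period selected in group $i$, so it is a linear function of $y^\xi$. By (16), $M(\xi,\omega)$ is an affine function of $y^\xi$. This function is nonnegative at every $y^\xi$, and hence on $Z$.

If the formulation has $s$ inequalities, Theorem 14 and Proposition 15 now give

$$s+1\ge2^{cb(\gamma m/4-24)}\ge n^{c(\gamma m/4-24)/4}$$

for large $m$. The claim follows. $\square$

These instances have at most $2m$ pairwise disjoint windows. So the linear growth of the exponent in Theorem 10 is also necessary.

**Corollary 17** *Let $\Pi$ be a class of rankings that is closed under deleting periods and renumbering the remaining ones in time order.*

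*i) If $v$ is bounded on $\Pi$, then the polyhedra $\mathrm{conv}(X^\pi)$ with $\pi\in\Pi$ have polynomial size extended formulations. For costs following a ranking in $\Pi$, problem $LS-CC-TWP$ is polynomially solvable.*

*ii) Otherwise no polynomial in $n$ bounds the size of the smallest formulations of these polyhedra, and the problem is NP-hard for these costs.*

**Proof:** Part i) follows from Theorem 9 and Observation 4.

For ii), fix $m$ and $r$, and choose $\pi\in\Pi$ for which some $L_j$ has more than $mr$ components. Keep one period from each of the components $2,\dots,mr+1$, and divide these periods into $m$ consecutive groups of $r$. For each group, also keep the period just before its first component. This period is not in $L_j$.

Deleting all other periods gives a ranking in $\Pi$ of the horizon of Section 5.1, with the cheap periods first. Taking $r=2$, Theorem 13 gives NP-hardness. Taking $r=2^{3b}$ with $b$ large, the proof of Theorem 16 gives the bound $n^{c_1m}$ for every large even $m$. $\square$

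## 6 Concluding Remarks

For large fixed $m$, the best exponent for a formulation of $\mathrm{conv}(X^\pi)$ with $v(\pi)\le m$ lies between $c_1m$ and $2m+4$. We have not determined it exactly. Theorem 7 shows that the general construction is wasteful for $m=1$, and a much smaller formulation for $m=2$ would be of practical interest.

The reduction in Theorem 13 uses large numbers, so it establishes NP-hardness only in the ordinary sense. We have also not treated backlogging or delivery time windows. For the latter, the cost of a unit depends on its order as well as on its production period, so a single ranking of the periods no longer describes the costs.
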